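\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\RL}{\mathcal{R}_{\mathrm{L}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kb}{{\bar{\mathcal{K}}}}
\newcommand{\kb}{{\bar{k}}}
\newcommand{\uU}{\underline{U}}
\newcommand{\uA}{\underline{A}}
\newcommand{\uX}{\underline{X}}
\newcommand{\Mt}{\tilde{M}}
\newcommand{\Hb}{H_{\mathrm{b}}}
\newcommand{\bs}[1]{\mathbf{#1}}

\title{Layered and Hybrid Coding for Sensing: Capacity-Distortion Results for Integrated Sensing and Communication over MACs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two transmitters send messages over a finite-alphabet memoryless state-dependent multiple-access channel (MAC), and each estimates a state from its generalized feedback. An inner bound on the capacity-distortion region is derived that contains the bounds of Ahmadipour, Wigger, and Kobayashi and of Liu et al. The scheme adds a sensing layer that the receiver does not decode, and it lets all terminals carry uncoded symbols from block to block. It yields the exact region in single-letter form, with cardinality bounds, under three conditions: the feedback law factorizes around an observation common to the transmitters, the receiver sees a degraded version of this observation, and, given the inputs, one of the two feedbacks is sufficient for each state. When the auxiliary alphabets and the estimation delay may be arbitrarily large, the closure of the bound is the capacity-distortion region of every channel. On a family of channels with growing alphabets, the scheme attains zero Hamming distortion at positive rates, whereas the distortions of the two earlier bounds tend to $1/2$.
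\end{abstract}

\section{Introduction}

A terminal that sends data can also learn about its surroundings from the echoes of its signal. Kobayashi, Caire, and Kramer \cite{KCK} modeled the echoes as generalized feedback and found the optimal tradeoff between rate and estimation distortion for a single transmitter. With two transmitters, each can help the other to sense. The first inner bound for the multiple-access channel (MAC) \cite{KHKC} uses the coding scheme of \cite{WMS} and feeds the decoded codewords to the estimators. Ahmadipour, Wigger, and Kobayashi \cite{AWK,AW} enlarged it by letting the transmitters exchange compressed descriptions of their feedback. Liu, Li, Liu, Ong, and Yener \cite{Liu} added cooperative transmission of these descriptions, as well as private descriptions for the receiver. To our knowledge, theirs is the largest single-letter inner bound available for the general model.

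These schemes share two restrictions. The receiver must decode every description, even one that is useless to it. Moreover, an echo affects later inputs only through a digital index, so correlation between the echoes cannot be passed on to the inputs. We remove both restrictions and obtain the following results.
\begin{itemize}
\item Theorem~\ref{th:inner} is an inner bound for every finite-alphabet channel. It contains the bounds of \cite{AWK} and \cite{Liu} (Corollary~\ref{cor}).
\item Theorem~\ref{th:class} gives a computable single-letter formula for the capacity-distortion region of the channels in Definition~\ref{def:fact}. The earlier bounds are not tight on this class (Example~\ref{ex:add}).
\item Theorem~\ref{th:tight} shows that the closure of the new bound is tight for every channel, provided that the auxiliary alphabets and the delay are not bounded.
\item Example~\ref{ex:ip} shows that the gain in Hamming distortion for a binary state can approach $1/2$, the largest possible value.
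\end{itemize}

Several ingredients come from earlier work. Mixing codewords with uncoded symbols is hybrid coding \cite{MLK}. It was used for two-way sensing in \cite{AW}, where its extension to the MAC is suggested as future work. Stationarity conditions across blocks appear in \cite{Han,VP,WAL}, and finite-state summaries of the channel output in \cite{SPP}. Our codeword selection rule is the one behind the Poisson matching lemma \cite{LA}, and we combine an inner with an outer code as in \cite{ADT}. The layering in Theorem~\ref{th:class} resembles that for degraded relay broadcast channels \cite{LV}. Its converse combines the conditional-independence argument of \cite{W82,WM85,HW} with a bound in the style of \cite{CKM}.

Theorem~\ref{th:tight} is related to other general characterizations that come without cardinality bounds. These include multi-letter formulas \cite{Kramer}, first-order formulas \cite{Li}, and a formula for the broadcast channel with stationary auxiliaries and receiver recursions \cite{BC}.

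\textit{Notations:} For $k\in\{1,2\}$, let $\kb:=3-k$. For nonempty $\K\subseteq\{1,2\}$, let $\Kb$ be its complement and $V_\K:=(V_k)_{k\in\K}$. We write $\uU:=(U_0,U_1,U_2)$ and $\uX:=(X_1,X_2)$. Bold letters are sequences of length $N$, on which functions act componentwise, and $P^N$ is the $N$-fold product of a probability mass function (pmf) $P$. Logarithms are binary, $\Hb$ is the binary entropy function, and $p*t:=p(1-t)+t(1-p)$.

\section{System Model}

We use the model of \cite{AWK}, with two transmitters (Txs) and one receiver (Rx). The state pairs $(S_{1,i},S_{2,i})$ are i.i.d.\ with law $P_{S_1S_2}$. A memoryless channel $P_{YZ_1Z_2|S_1S_2X_1X_2}$ delivers $Y$ to the Rx and $Z_k$ to Tx~$k$. All alphabets are finite, including the reconstruction alphabets $\hat{\mathcal S}_k$. The distortion functions $d_k$ take values in $[0,d_{\max}]$. Any state information at the Rx is treated as part of $Y$.

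In a code of length $n$, the messages $W_k\in[1:2^{nR_k}]$ are independent and uniform. Tx~$k$ sends $X_{k,i}=\Omega_{k,i}(W_k,Z_k^{i-1})$ and finally outputs $\hat S_k^n=\phi_k(X_k^n,Z_k^n)$. Its distortion is
\[
\Delta_k:=\frac1n\sum_{i=1}^n\mathbb E[d_k(S_{k,i},\hat S_{k,i})].
\]
The Rx guesses $W:=(W_1,W_2)$ from $Y^n$.

\begin{definition}
A nonnegative tuple $(R_1,R_2,D_1,D_2)$ is achievable if some sequence of codes of rates $R_1,R_2$ has vanishing error probability and $\limsup_n\Delta_k\le D_k$ for $k=1,2$. The closure of the set of these tuples is denoted by $\CD$.
\end{definition}

In our scheme, both Txs send $U_0$ cooperatively. Tx~$k$ adds three layers: $U_k$ is decoded by all terminals, $V_k$ only by the Rx, and $Q_k$ only by Tx~$\kb$. In addition, Tx~$k$ keeps a memory $M_k$ and the Rx keeps a memory $M_0$. No terminal has to decode the memory of another.

\begin{definition}\label{def:sys}
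An \emph{auxiliary system} is a stationary process over finite alphabets that evolves as follows. A step starts from memories $(\Mt_0,\Mt_1,\Mt_2)$ and draws new variables according to
\begin{equation}\label{eq:step}
P_{U_0}\prod_{k=1}^2P_{U_kV_kQ_kX_k|U_0\Mt_k}\;P_{S_1S_2}\,P_{YZ_1Z_2|S_1S_2X_1X_2}.
\end{equation}
With $O_k:=(\Mt_k,U_k,V_k,Q_k,X_k,Z_k)$, the memories are then updated by functions
\begin{equation}\label{eq:update}
M_0=f_0(\Mt_0,Y),\qquad M_k=f_k(O_k,U_0,U_\kb,Q_\kb),\quad k=1,2.
\end{equation}
The initial memories follow any invariant pmf $\pi$ of this Markov chain.
\end{definition}

A tilde marks a variable of the preceding step. Let $C:=(\uU,V_1,V_2)$ and $O_0:=(\Mt_0,C,Y)$, and define
\begin{subequations}\label{eq:quant}
\begin{align}
\sigma_k&:=I(Q_k;O_\kb|U_0U_k)-I(Q_k;V_k\Mt_k|U_0U_k),\\
\alpha_k&:=I(U_k;O_\kb|U_0)-I(U_k;\Mt_k|U_0)+\sigma_k,\\
\beta_\K&:=I(\tilde V_\K;O_0|\tilde{\uU}\tilde V_\Kb)-I(V_\K;\Mt_1\Mt_2|\uU V_\Kb),\\
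\gamma&:=I(\tilde C;O_0)-I(C;\Mt_1\Mt_2).
\end{align}
\end{subequations}
The three values of $\beta_\K$ are written $\beta_1,\beta_2,\beta_{12}$. The scheme behind the following theorem is given in Section~\ref{sec:proof} and analyzed in Appendix~\ref{app:analysis}.

\begin{theorem}\label{th:inner}
Let $\mathcal R$ be the set of nonnegative tuples $(R_1,R_2,D_1,D_2)$ that, for some auxiliary system, some delay $L\ge0$, and some functions $\psi_1,\psi_2$, satisfy for $k=1,2$
\begin{subequations}\label{eq:inner}
\begin{align}
R_k&\le\alpha_k+\min\{\beta_k,\beta_{12}\},\label{eq:ind}\\
R_1+R_2&\le\min\{\alpha_1+\alpha_2+\beta_{12},\ \gamma\},\label{eq:sum}\\
0&\le\min\{\sigma_k,\alpha_k,\beta_k,\beta_{12}\},\label{eq:pos}
\end{align}
\end{subequations}
and
\begin{equation}\label{eq:dist}
\mathbb E\big[d_k\big(S_{k,1},\psi_k(M_{k,1+L})\big)\big]\le D_k,
\end{equation}
where the second subscript numbers the steps. Then $\mathcal R\subseteq\CD$.
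\end{theorem}

\begin{remark}
An invariant pmf always exists, and the chain need not be irreducible. For a given system, \eqref{eq:inner} and \eqref{eq:dist} can be evaluated by a finite computation.
\end{remark}

We next recall the region of \cite[Theorem~3]{Liu}, with its sums of mutual informations merged by the chain rule. Let $\uA:=(A_0,A_1,A_2)$ and consider pmfs
\begin{equation}\label{eq:liupmf}
P_{A_0}\prod_kP_{A_kX_k|A_0}\;P_{S_1S_2}P_{YZ_1Z_2|S_1S_2X_1X_2}\prod_kP_{F_kG_k|\uA X_kZ_k}.
\end{equation}
Here $F_k$ is a common and $G_k$ a private description. The region $\RL$ consists of the tuples that, for some such pmf, satisfy \eqref{eq:inner} with $\sigma_k=0$ and
\begin{subequations}\label{eq:liu}
\begin{align}
\alpha_k&=I(A_k;Z_\kb|A_0A_\kb X_\kb)-I(F_k;X_kZ_k|\uA X_\kb Z_\kb),\label{eq:liua}\\
\beta_\K&=I(X_\K;YF_1F_2G_\Kb|\uA X_\Kb)-I(G_\K;Z_1Z_2|\uA\,\uX YF_1F_2G_\Kb),\\
\gamma&=I(\uX;Y)-I(F_1F_2G_1G_2;Z_1Z_2|\uA\,\uX Y),\label{eq:liug}
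\end{align}
\end{subequations}
and for which some function $\hat S_k$ of $(\uA,X_k,Z_k,F_\kb)$ has expected distortion at most $D_k$, $k=1,2$. (Giving the estimator all of $\uA$ can only enlarge the region of \cite{Liu}.) By \cite[Theorem~4]{Liu}, $\RL$ contains the region of \cite[Theorem~3]{AW}, which is that of \cite[Theorem~1]{AWK}.

\begin{corollary}\label{cor}
$\RL\subseteq\mathcal R$. For this inclusion it suffices to use $L=1$, constant $Q_1,Q_2$, and memories that depend only on the last two steps.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The layers $Q_1,Q_2$ lead to a closed-form answer for the following channels.

\begin{definition}\label{def:fact}
A channel is \emph{factorizing} if it has three properties.
\begin{enumerate}
\item[(i)] There are functions $\zeta_k$ and $g_k\ge0$ on $\mathcal X_k\times\mathcal Z_k$ such that, averaged over the states,
\[
P(z_1,z_2|x_1,x_2)=g_1(x_1,z_1)\,g_2(x_2,z_2)\,\mathbf 1\{\zeta_1(x_1,z_1)=\zeta_2(x_2,z_2)\}.
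\]
Both Txs thus know $Z_0:=\zeta_1(X_1,Z_1)=\zeta_2(X_2,Z_2)$.
\item[(ii)] The law of $Y$ given $(\uX,Z_1,Z_2)$ depends only on $Z_0$.
\item[(iii)] For each $k$ there is a $j\in\{1,2\}$ such that the law of $S_k$ given $(\uX,Z_1,Z_2)$ depends only on $(\uX,Z_j)$.
\end{enumerate}
\end{definition}

One family of factorizing channels has cribbing Txs. There $Z_k=(X_\kb,T_k)$, where $T_k$ is any noisy function of $(\uX,S_\kb)$, the output $Y$ is any noisy function of $\uX$, and the two states and the three noises are independent. One takes $Z_0=\uX$. A second family has nested feedback and arbitrary states. There $Z_1$ contains $Z_0=(X_2,Z_2)$, and $Y$ is a physically degraded version of $Z_0$.

\begin{theorem}\label{th:class}
For a factorizing channel, $\CD$ is the set of nonnegative tuples that satisfy, for $k=1,2$,
\begin{subequations}\label{eq:class}
\begin{align}
I(F_k;Z_k|\uX Z_\kb)&\le I(X_k;Z_\kb|U_0U_kX_\kb),\label{eq:c1}\\
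R_k+I(F_k;Z_k|\uX Z_\kb)&\le I(X_k;Z_\kb|U_0X_\kb),\label{eq:c2}\\
R_1+R_2&\le I(U_0U_1U_2;Y),\label{eq:c3}\\
\mathbb E\big[d_k\big(S_k,\chi_k(\uX,Z_k,F_\kb)\big)\big]&\le D_k,\label{eq:c4}
\end{align}
\end{subequations}
for some functions $\chi_1,\chi_2$ and some pmf
\begin{equation}\label{eq:classpmf}
P_{U_0}\prod_kP_{U_kX_k|U_0}\;P_{S_1S_2}P_{YZ_1Z_2|S_1S_2X_1X_2}\prod_kP_{F_k|\uX Z_k}.
\end{equation}
It suffices to take $|\mathcal U_0|\le|\mathcal X_1||\mathcal X_2|+4$, $|\mathcal U_k|\le|\mathcal X_k|+1$, and $|\mathcal F_k|\le|\hat{\mathcal S}_\kb|$. For every channel, factorizing or not, this set is contained in $\mathcal R$.
\end{theorem}

\begin{theorem}\label{th:tight}
For every channel, $\CD$ is the closure of $\mathcal R$, where the auxiliary alphabets and the delay $L$ are finite but not bounded.
\end{theorem}

These theorems are proved in Appendices~\ref{app:class} and~\ref{app:tight}. The converse of Theorem~\ref{th:tight} stores a whole block code in the memories. It shows that no inner bound can exceed the closure of $\mathcal R$, but it does not give an algorithm for computing $\CD$.

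In the next two examples, simple explicit auxiliaries outperform $\RL$ with arbitrary auxiliaries. Both use Hamming distortion, and their claims are proved in Appendix~\ref{app:ex}.

\begin{example}\label{ex:add}
Let $0<p\le1/2$ and $0<t<1/2$. The inputs are binary, and $S_1$, $S_1\oplus S_2$, and $\Xi$ are independent Bernoulli variables of parameters $1/2$, $p$, and $t$. The outputs are
\[
Y=X_1\oplus X_2\oplus\Xi,\qquad Z_k=(X_1\oplus X_2,\,S_\kb).
\]

\emph{(a) Independent states.} For $p=1/2$ the channel is factorizing. Let $D_1=1/2$ and $0\le D_2<1/2$, and define $q\le1/2$ by $\Hb(q)=1-\Hb(D_2)$. The tuple lies in $\CD$ if and only if
\begin{equation}\label{eq:exa}
R_1+R_2\le1-\Hb(q*t).
\end{equation}
The region $\RL$ requires $R_1+R_2\le1-\Hb(q)-\Hb(t)$, which is strictly smaller for every such $D_2$.

\emph{(b) Correlated states.} Let $p<1/2$ and $\min\{D_1,D_2\}=0$. The tuple lies in $\CD$ if and only if
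\begin{equation}\label{eq:exb}
R_1+R_2\le1-\Hb(p*t).
\end{equation}
Here each Tx adds its last state observation, uncoded, to its codeword. The two observations then cancel at the Rx whenever they agree. None of these tuples belongs to $\RL$, where $\min\{D_1,D_2\}\ge pt$ even at zero rates.
\end{example}

In the second example the Rx sees everything, so the loss of $\RL$ is not caused by the decoding requirement at the Rx.

\begin{example}\label{ex:ip}
Let $T_1,T_2$ be independent and uniform on $\mathbb F_2^m$, and let both states equal the inner product $\langle T_1,T_2\rangle\in\mathbb F_2$. (Formally, the channel draws $T_1,T_2$ given the states.) The inputs lie in $\mathbb F_2^{m+2}$, and
\[
Y=(X_1,X_2,T_1,T_2),\qquad Z_k=(\langle X_1,X_2\rangle,\,T_k).
\]
Then $(1,1,0,0)\in\mathcal R$: the Txs resend their echoes, and the channel computes the state, in the spirit of \cite{NG}. Every tuple in $\RL$, whatever its rates, has
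\begin{equation}\label{eq:ip}
D_k\ge\frac12-\frac8m-2^{-m/4},\qquad k=1,2.
\end{equation}
\end{example}

\section{Proof of Theorem~\ref{th:inner}}\label{sec:proof}

Fix an auxiliary system and a tuple that satisfy \eqref{eq:inner} and \eqref{eq:dist}. Split the rates as $R_{k,c}:=\min\{R_k,\alpha_k\}$ and $R_{k,p}:=R_k-R_{k,c}$. These are nonnegative, and
\begin{equation}\label{eq:sub}
R_{k,c}\le\alpha_k,\qquad\sum_{k\in\K}R_{k,p}\le\beta_\K,\qquad R_1+R_2\le\gamma.
\end{equation}
The middle bound follows from \eqref{eq:sum} if $\K=\{1,2\}$ and both private rates are positive. In all other cases it follows from \eqref{eq:ind} and \eqref{eq:pos}.

Define
\[
e_0:=H(U_0),\quad e_k:=H(U_k|U_0\Mt_k),\quad e_k':=H(V_k|U_0U_k\Mt_k),\quad e_k'':=H(Q_k|U_0U_kV_k\Mt_k).
\]
By stationarity and the factorization \eqref{eq:step},
\begin{subequations}\label{eq:ent}
\begin{align}
\sigma_k&=e_k''-H(Q_k|U_0U_kO_\kb),\\
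\alpha_k&=e_k+e_k''-H(U_kQ_k|U_0O_\kb),\\
\beta_\K&=\textstyle\sum_{k\in\K}e_k'-H(\tilde V_\K|\tilde{\uU}\tilde V_\Kb O_0),\\
\gamma&=e_0+\textstyle\sum_k(e_k+e_k')-H(\tilde C|O_0).
\end{align}
\end{subequations}
Appending to $U_0$ an independent uniform variable that is otherwise ignored changes neither \eqref{eq:quant} nor \eqref{eq:dist}. We may therefore assume
\begin{equation}\label{eq:pad}
e_0\ge R_1+R_2+\log|\mathcal U_1\times\mathcal U_2\times\mathcal V_1\times\mathcal V_2|.
\end{equation}

Fix $\delta>0$. We use the typical sets of \cite[Ch.~2]{EGK}, with a parameter small enough for two properties. First, for any groups $J,J'$ of variables from two consecutive steps, at most $2^{N(H(J|J')+\delta)}$ sequences $\bs j$ are jointly typical with a given $\bs j'$. Second, every typical $\bs u_0$ has $P_{U_0}^N(\bs u_0)\le2^{-N(e_0-\delta)}$.

We first build an inner code with $B>L$ blocks of length $N$. In block $b$, Tx~$k$ has independent uniform submessages $W_{k,c,b}$ and $W_{k,p,b}$ with $\lfloor2^{NR_{k,c}}\rfloor$ and $\lfloor2^{NR_{k,p}}\rfloor$ values. Generate the following objects independently and give them to all terminals.
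\begin{enumerate}
\item Initial memories $(\bs M_{0,0},\bs M_{1,0},\bs M_{2,0})\sim\pi^N$ and a sequence $\bs U_{0,1}\sim P_{U_0}^N$.
\item For each $b$, a table $\Gamma_b(\bs u_0,w_{1,c},\bs u_1,w_{2,c},\bs u_2)$ of independent $P_{U_0}^N$-sequences.
\item For each $k$ and $b$, three tables
\[
E_{k,b}(\bs u_0,w_{k,c},\bs u_k),\qquad E'_{k,b}(\bs u_0,w_{k,p},\bs v_k),\qquad E''_{k,b}(w_{k,c},\bs u_k,\bs q_k)
\]
of independent unit-mean exponential variables. An entry of these tables is \emph{marked} if it is at most $2^{-N(e_k-\delta)}$, $2^{-N(e_k'-\delta)}$, or $2^{-N(e_k''-\delta)}$, respectively.
\item For each $k$ and $b$, independent uniform labels in $[1:\lceil2^{4N\delta}\rceil]$ for all triples $(w_{k,c},\bs u_k,\bs q_k)$.
\end{enumerate}
Let $\omega$ collect these objects and the seeds with which the inputs are drawn below.

\subsection{Operations at the Txs}

Each Tx works with its own copy of $\bs U_{0,b}$. The copies agree as long as no Tx has erred.

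\emph{Encoding.} In block $b$, Tx~$k$ selects
\begin{subequations}\label{eq:select}
\begin{align}
\bs U_{k,b}&=\arg\min_{\bs u}\frac{E_{k,b}(\bs U_{0,b},W_{k,c,b},\bs u)}{P^N_{U_k|U_0\Mt_k}(\bs u|\bs U_{0,b},\bs M_{k,b-1})},\label{eq:selU}\\
\bs V_{k,b}&=\arg\min_{\bs v}\frac{E'_{k,b}(\bs U_{0,b},W_{k,p,b},\bs v)}{P^N_{V_k|U_0U_k\Mt_k}(\bs v|\bs U_{0,b},\bs U_{k,b},\bs M_{k,b-1})},\\
\bs Q_{k,b}&=\arg\min_{\bs q}\frac{E''_{k,b}(W_{k,c,b},\bs U_{k,b},\bs q)}{P^N_{Q_k|U_0U_kV_k\Mt_k}(\bs q|\bs U_{0,b},\bs U_{k,b},\bs V_{k,b},\bs M_{k,b-1})},\label{eq:selQ}
\end{align}
\end{subequations}
where division by zero gives $+\infty$. It then draws $\bs X_{k,b}$ from $P^N_{X_k|U_0U_kV_kQ_k\Mt_k}$ and sends it.

\emph{Decoding.} After block $b$, Tx~$\kb$ determines $(W_{k,c,b},\bs U_{k,b},\bs Q_{k,b})$ in one of two ways.

Case 1: $P(z_\kb|x_1,x_2)$ depends on $x_k$. For a suitable fixed $x_\kb$, the channel from $X_k$ to $Z_\kb$ then has positive capacity. Tx~$k$ sends the label of its triple over this channel. For large $N$, this takes at most $\kappa N\delta$ extra channel uses and has vanishing maximal error probability, where $\kappa$ depends only on the channel. Tx~$\kb$ lists all triples $(w,\bs u,\bs q)$ such that
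\begin{itemize}
\item $E_{k,b}(\bs U_{0,b},w,\bs u)$ and $E''_{k,b}(w,\bs u,\bs q)$ are marked, and
\item $(\bs u,\bs q,\bs U_{0,b},\bs O_{\kb,b})$ is typical for $(U_k,Q_k,U_0,O_\kb)$.
\end{itemize}
It picks a listed triple with the received label, or an arbitrary triple if there is none.

Case 2: $P(z_\kb|x_1,x_2)$ does not depend on $x_k$. Given $(U_0,\Mt_\kb)$, the observation $O_\kb$ is then independent of $(\Mt_k,U_k,V_k,Q_k)$. Hence
\[
\sigma_k=-I(Q_k;V_k\Mt_k|U_0U_k\Mt_\kb),\qquad\alpha_k=\sigma_k-I(U_k;\Mt_k|U_0\Mt_\kb).
\]
Since $\alpha_k\ge0$, both mutual informations vanish and $R_{k,c}=0$. It follows that, almost surely, $P_{U_k|U_0\Mt_k}=P_{U_k|U_0\Mt_\kb}$ and $P_{Q_k|U_0U_kV_k\Mt_k}=P_{Q_k|U_0U_k\Mt_\kb}$. Tx~$\kb$ can thus evaluate \eqref{eq:selU} and \eqref{eq:selQ} from its own memory.

\emph{Update and estimation.} Each Tx updates its memory by \eqref{eq:update} and sets
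\[
\bs U_{0,b+1}=\Gamma_b(\bs U_{0,b},W_{1,c,b},\bs U_{1,b},W_{2,c,b},\bs U_{2,b}).
\]
For $b\le B-L$, Tx~$k$ estimates the states of block $b$ by $\psi_k(\bs M_{k,b+L})$. In the last $L$ blocks and in the extra channel uses, its estimates are arbitrary.

\subsection{Decoding at the Rx}

The Rx first computes $\bs M_{0,b}=f_0(\bs M_{0,b-1},\bs Y_b)$ for all $b$, and then works backwards. Suppose that it knows $\bs C_{b+1}$, and hence $\bs O_{0,b+1}=(\bs M_{0,b},\bs C_{b+1},\bs Y_{b+1})$. It forms the list $\mathcal L_b$ of all tuples $(w_{1,c},w_{2,c},w_{1,p},w_{2,p},\bs c)$, with $\bs c=(\bs u_0,\bs u_1,\bs u_2,\bs v_1,\bs v_2)$, such that
\begin{enumerate}
\item[(R1)] $(\bs c,\bs O_{0,b+1})$ is typical for $(\tilde C,O_0)$;
\item[(R2)] $E_{k,b}(\bs u_0,w_{k,c},\bs u_k)$ and $E'_{k,b}(\bs u_0,w_{k,p},\bs v_k)$ are marked for $k=1,2$;
\item[(R3)] $\Gamma_b(\bs u_0,w_{1,c},\bs u_1,w_{2,c},\bs u_2)=\bs U_{0,b+1}$.
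\end{enumerate}
To recover all messages in this way, the Rx lacks only the true tuple of block $B$ and the position of the true tuple in each list. Appendix~\ref{app:analysis} shows that this missing information has rate $O(\delta+1/B)$. An outer code removes it at a rate loss of the same order.

\section{Summary}

A sensing layer hidden from the Rx and uncoded memories at all terminals strictly enlarge the inner bounds of \cite{AWK} and \cite{Liu}. The resulting bound gives the capacity-distortion region of factorizing channels in computable form. For general channels its closure is tight as well, but we have no bound on the auxiliary alphabets or on the delay that this requires.

\appendices

\section{Analysis of the Scheme}\label{app:analysis}

We let $N\to\infty$ with $B$ and $\delta$ fixed.

\subsubsection{The genie-aided run}
Consider the run in which a genie replaces every decision of a Tx by the correct value. Drive this run and the actual run with the same messages, the same $\omega$, and the same channel randomness. They agree until the first wrong decision, so it suffices to bound error probabilities in the genie-aided run.

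We need a standard fact. Let $E(u)$ be independent unit-mean exponentials, let $P$ be a pmf, and let $U^*$ attain $\tau:=\min_uE(u)/P(u)$. Then $U^*\sim P$, and $\tau$ is a unit-mean exponential. Given $(U^*,\tau)$, memorylessness shows that each $E(u)-\tau P(u)$ with $u\ne U^*$ is again a unit-mean exponential. Therefore
\begin{equation}\label{eq:race}
\Pr[E(u)\le\theta\mid U^*=u^*]\le\theta\qquad\text{for }u\ne u^*.
\end{equation}

Let $\mathcal H$ consist of the messages and of all memory, codeword, input, state, and output sequences of the $B$ blocks. The run has three properties.
\begin{enumerate}
\item[(P1)] The $N$ coordinates of these sequences are independent copies of the auxiliary system. This follows by induction on $b$. Each table is independent of everything produced before it is used, so $\bs U_{0,b}$ and the selections \eqref{eq:select} have exactly the conditional laws in \eqref{eq:step}.

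\item[(P2)] With probability tending to one, all true sequences pass the typicality tests and all selected entries are marked. The first claim is the law of large numbers. For the second, the entry selected in \eqref{eq:selU} equals $\tau$ times the denominator. With probability tending to one, $\tau\le2^{N\delta/2}$ and the denominator is at most $2^{-N(e_k-\delta/2)}$. The other two tables are treated in the same way.

\item[(P3)] Given $\mathcal H$, the tables are mutually independent. The labels and the unused entries of $\Gamma_b$ keep their original laws, and any unselected exponential entry is marked with probability at most its marking threshold. Indeed, the labels do not affect $\mathcal H$, and every other table affects it only through the single sequence that it returns. Fixing $\mathcal H$ thus imposes a separate event on each independent source of randomness. For an entry that took part in a minimization we apply \eqref{eq:race}. The remaining entries keep their laws.
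\end{enumerate}

\subsubsection{Errors at the Txs}
In Case 2 the decision is almost surely correct, by (P1). In Case 1 the true triple is listed with probability tending to one, by (P2). By (P3), \eqref{eq:ent}, and \eqref{eq:sub}, the expected number of listed triples with a wrong pair $(w,\bs u)$ is at most
\[
2^{N(R_{k,c}+H(U_kQ_k|U_0O_\kb)+\delta)}\,2^{-N(e_k+e_k''-2\delta)}=2^{N(R_{k,c}-\alpha_k+3\delta)}\le2^{3N\delta}.
\]
The expected number with the correct pair and a wrong $\bs q$ is at most $2^{N(2\delta-\sigma_k)}\le2^{2N\delta}$. A wrong triple shares the label of the true one with probability at most $2^{-4N\delta}$, independently of the list. The probability of a wrong decision therefore vanishes.

\subsubsection{Lists at the Rx}
Fix $b<B$. By (P2), $\mathcal L_b$ contains the true tuple with probability tending to one. The list is empty unless $\bs U_{0,b+1}$ is typical, and in that case an unused entry of $\Gamma_b$ satisfies (R3) with probability at most $2^{-N(e_0-\delta)}$. Using (P3), we bound the expected number of wrong tuples of three kinds.
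\begin{itemize}
\item $\bs u_0$ is wrong. None of the five entries in (R2) and (R3) was selected, and they lie in different tables. The expected number is at most
\[
2^{N(R_1+R_2+H(\tilde C|O_0)+\delta)}\,2^{-N(e_0+\sum_k(e_k+e_k')-5\delta)}=2^{N(R_1+R_2-\gamma+6\delta)}\le2^{6N\delta}.
\]
\item $\bs u_0$ is correct but $(w_{1,c},\bs u_1,w_{2,c},\bs u_2)$ is wrong. By \eqref{eq:pad} there are at most $2^{Ne_0}$ such tuples. Condition (R3) alone reduces the expected number to at most $2^{N\delta}$.
\item The argument of $\Gamma_b$ is correct, and $(w_{k,p},\bs v_k)$ is wrong exactly for $k\in\K$. The expected number is at most
\[
2^{N(\sum_{k\in\K}R_{k,p}+H(\tilde V_\K|\tilde{\uU}\tilde V_\Kb O_0)+\delta)}\,2^{-N\sum_{k\in\K}(e_k'-\delta)}\le2^{3N\delta}.
\]
\end{itemize}
By Markov's inequality, $|\mathcal L_b|\le2^{7N\delta}$ with probability tending to one.

\subsubsection{Rates and distortions of the inner code}
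The inner code has a length $n_0$ between $NB$ and $NB(1+2\kappa\delta)$. Let $\mathcal G$ be the event that no Tx errs and that every $\mathcal L_b$, $b<B$, contains the true tuple and has at most $2^{7N\delta}$ elements. We have shown that $\Pr[\mathcal G]\to1$. On $\mathcal G$, the messages are determined by $(Y^{n_0},\omega)$, the true tuple of block $B$, and $B-1$ list positions. With $\mathcal C$ the alphabet of $C$, this gives
\[
H(W|Y^{n_0},\omega)\le1+N(R_1+R_2+\log|\mathcal C|)+7NB\delta+(1-\Pr[\mathcal G])NB(R_1+R_2).
\]
Since $H(W_k)\ge B(NR_k-2)$, we obtain
\begin{equation}\label{eq:innerrate}
\frac1{n_0}I(W_k;Y^{n_0}|\omega)\ge R_k-O(\delta+1/B)-o(1).
\end{equation}
By (P1) and \eqref{eq:dist}, the distortions averaged over $\omega$ satisfy
\begin{equation}\label{eq:innerdist}
\Delta_k\le D_k+d_{\max}(L/B+2\kappa\delta)+o(1).
\end{equation}

\subsubsection{The outer code}
Now fix $N$. The variable $\omega$ only selects one of finitely many tuples of deterministic encoders and estimators. We may replace it by that tuple without changing \eqref{eq:innerrate} or \eqref{eq:innerdist}.

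Use the inner code $\ell$ times, with independent copies of $\omega$. Tx~$k$ takes its $\ell$ inner messages from a random codebook with i.i.d.\ uniform entries. The $\ell$ uses are then i.i.d., and the unsent codewords are independent of them. By the packing lemma \cite[Ch.~3]{EGK}, joint typicality decoding of each user separately has vanishing error probability as $\ell\to\infty$, at any rate below $I(W_k;Y^{n_0}|\omega)$ per inner use. If this information is zero, we use a single codeword.

By the law of large numbers, the two empirical distortions converge in probability to $\Delta_1$ and $\Delta_2$. Hence, for any $\eta>0$ and all large $\ell$, we can fix the codebooks and the copies of $\omega$ so that the following holds with probability at least $1-\eta$: decoding succeeds, and the empirical distortion of each Tx~$k$ is at most $\Delta_k+\eta$. The expected distortions are then at most $\Delta_k+\eta+\eta d_{\max}$. Other blocklengths are reached by adding fewer than $n_0$ idle channel uses.

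The estimator of Tx~$k$ so far uses its message, which we again call $W_k$, in addition to $(X_k^n,Z_k^n)$. In the joint pmf of the messages, inputs, states, and outputs of a deterministic code, $w_k$ appears only in the factor $\prod_i\mathbf 1\{x_{k,i}=\Omega_{k,i}(w_k,z_k^{i-1})\}$. Thus $W_k-(X_k^n,Z_k^n)-S_k^n$ is a Markov chain, and the best estimator based on $(X_k^n,Z_k^n)$ is at least as good.

Taking $N$ and $B$ large and $\delta$ and $\eta$ small proves Theorem~\ref{th:inner}.\hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Take independent copies, indexed by $b$, of the variables in \eqref{eq:liupmf} and of the estimates $\hat S_k$. Let $Q_1,Q_2$ be constant, and set
\begin{align*}
U_{0,b}&=A_{0,b},&U_{k,b}&=(A_{k,b},\uA_{b-1},F_{k,b-1}),&V_{k,b}&=(X_{k,b},X_{k,b-1},G_{k,b-1}),\\
M_{0,b}&=(Y_b,Y_{b-1}),&M_{k,b}&=(\uA_b,X_{k,b},Z_{k,b},\hat S_{k,b-1}).
\end{align*}
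This is an auxiliary system. In step $b$, Tx~$k$ draws $(A_{k,b},X_{k,b})$ given $U_{0,b}$ and draws $(F_{k,b-1},G_{k,b-1})$ given its memory. It computes $\hat S_{k,b-1}$ from its memory and $U_{\kb,b}$. Thus \eqref{eq:dist} holds with $L=1$.

Because the copies are independent, the entropies in \eqref{eq:ent} split into single-copy terms:
\begin{align*}
e_k&=H(A_k|A_0)+H(F_k|\uA X_kZ_k),\\
e_k'&=H(X_k|A_0A_k)+H(G_k|\uA X_kZ_kF_k),\\
H(U_k|U_0O_\kb)&=H(A_k|A_0A_\kb X_\kb Z_\kb)+H(F_k|\uA X_\kb Z_\kb),\\
H(\tilde V_\K|\tilde{\uU}\tilde V_\Kb O_0)&=H(X_\K G_\K|\uA X_\Kb YF_1F_2G_\Kb),\\
H(\tilde C|O_0)&=H(\uA\,\uX F_1F_2G_1G_2|Y).
\end{align*}
In the third line, $(F_\kb,G_\kb)$ was dropped from the conditioning because it is generated from $(\uA,X_\kb,Z_\kb)$. In the last two lines only copy $b-2$ contributes, because $C_b$ contains $(\uA_{b-1},\uX_{b-1})$. The Markov chains in \eqref{eq:liupmf} further give
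\begin{align*}
\textstyle\sum_{k\in\K}e_k'&=H(X_\K|\uA X_\Kb)+H(G_\K|\uA\,\uX YZ_1Z_2F_1F_2G_\Kb),\\
e_0+\textstyle\sum_k(e_k+e_k')&=H(\uA\,\uX)+H(F_1F_2G_1G_2|\uA\,\uX YZ_1Z_2).
\end{align*}
Substituting into \eqref{eq:ent} yields $\sigma_k=0$ and exactly the values in \eqref{eq:liu}.\hfill$\square$

\section{Proof of Theorem~\ref{th:class}}\label{app:class}

\subsubsection{Achievability}
Take independent copies of the variables in \eqref{eq:classpmf} and of $\hat S_k=\chi_k(\uX,Z_k,F_\kb)$. Let $V_1,V_2$ be constant, use $\uU_b$ in step $b$, and set
\[
Q_{k,b}=(X_{k,b},F_{k,b-1}),\qquad M_{k,b}=(\uX_b,Z_{k,b},\hat S_{k,b-1}),\qquad M_{0,b}=Y_b,\qquad L=1.
\]
As in Appendix~\ref{app:cor}, this is an auxiliary system, and
\begin{align*}
e_k''&=H(X_k|U_0U_k)+H(F_k|\uX Z_k),\\
H(Q_k|U_0U_kO_\kb)&=H(X_k|U_0U_kX_\kb Z_\kb)+H(F_k|\uX Z_\kb).
\end{align*}
Therefore
\[
\sigma_k=I(X_k;Z_\kb|U_0U_kX_\kb)-I(F_k;Z_k|\uX Z_\kb),\qquad\alpha_k=I(U_k;Z_\kb|U_0X_\kb)+\sigma_k,
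\]
while $\beta_\K=0$ and $\gamma=I(\uU;Y)$. We also have
\begin{equation}\label{eq:chain}
I(U_k;Z_\kb|U_0X_\kb)+I(X_k;Z_\kb|U_0U_kX_\kb)=I(X_k;Z_\kb|U_0X_\kb).
\end{equation}
So \eqref{eq:class} implies \eqref{eq:inner} and \eqref{eq:dist}, for any channel.

\subsubsection{Converse}
Fix a code of length $n$ and put $r_k:=\frac1nI(W_k;Y^n)$. We show that $(r_1,r_2,\Delta_1,\Delta_2)$ satisfies \eqref{eq:class}.

By (i), the joint pmf of $(W,Z_0^i,Z_1^i,Z_2^i)$ is proportional to
\[
\prod_{k=1}^2\prod_{j\le i}g_k(x_{k,j},z_{k,j})\,\mathbf 1\{\zeta_k(x_{k,j},z_{k,j})=z_{0,j}\},
\]
where $x_{k,j}$ is a function of $(w_k,z_k^{j-1})$. Hence, for every $i$, we have the Markov chain
\begin{equation}\label{eq:rect}
(W_1,Z_1^{i-1})-Z_0^{i-1}-(W_2,Z_2^{i-1}).
\end{equation}
Let $J$ be an independent uniform time index. Put $U_0:=(J,Z_0^{J-1})$ and $U_k:=W_k$, and let all other variables without a time index refer to time $J$. By \eqref{eq:rect}, the pairs $(U_1,X_1)$ and $(U_2,X_2)$ are independent given $U_0$, as \eqref{eq:classpmf} requires.

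The encoders do not use $Y^n$. By (ii), given $(W,Z_1^n,Z_2^n)$, the sequence $Y^n$ is thus the output of a memoryless channel with input $Z_0^n$. Since the messages are independent,
\[
n(r_1+r_2)\le I(W;Y^n)\le\sum_iI(WY^{i-1};Y_i)\le\sum_iI(WZ_0^{i-1};Y_i)\le nI(\uU;Y).
\]
This is \eqref{eq:c3}.

We treat the remaining constraints for the direction from Tx~1 to Tx~2; the other direction is symmetric. The pair $(W_2,Z_2^{i-1})$ determines $Z_0^{i-1}$ and $X_{2,i}$. Given this pair, the law of $(W_1,X_{1,i})$ depends only on $Z_0^{i-1}$, by \eqref{eq:rect}. Consequently,
\begin{align}
\sum_iI(W_1;Z_{2,i}|W_2Z_2^{i-1})&=nI(U_1;Z_2|U_0X_2),\label{eq:id1}\\
\sum_iI(X_{1,i};Z_{2,i}|WZ_2^{i-1})&=nI(X_1;Z_2|U_0U_1X_2).\label{eq:id2}
\end{align}
By (ii), $nr_1\le I(W_1;Z_0^n)\le I(W_1;Z_2^n|W_2)$. So \eqref{eq:id1} gives
\begin{equation}\label{eq:r1}
r_1\le I(U_1;Z_2|U_0X_2).
\end{equation}

Since the channel is memoryless, $H(Z_1^nZ_2^n|W)=nH(Z_1Z_2|\uX)$. By \eqref{eq:id2},
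\[
H(Z_2^n|W)=nH(Z_2|\uX)+nI(X_1;Z_2|U_0U_1X_2).
\]
The tuple $(W,Z_2^n,Z_1^{i-1})$ determines $(\uX_i,Z_{2,i},\hat S_{2,i})$, so
\[
H(Z_1^n|WZ_2^n)\le\sum_iH(Z_{1,i}|\uX_iZ_{2,i}\hat S_{2,i})\le nH(Z_1|\uX Z_2\hat S_2).
\]
These three relations combine to
\begin{equation}\label{eq:rho}
I(\hat S_2;Z_1|\uX Z_2)\le I(X_1;Z_2|U_0U_1X_2).
\end{equation}
Moreover, $\hat S_2-(\uX,Z_1,Z_2)-S_2$ is a Markov chain, because the states at time $i$ affect the Txs only through $(Z_{1,i},Z_{2,i})$.

We now choose $F_1$ and $\chi_2$ by applying (iii) to $S_2$. If $j=2$, let $F_1$ be constant and let $\chi_2$ be the best estimator from $(\uX,Z_2)$. Its distortion is at most $\Delta_2$, by the Markov chain just noted.

If $j=1$, generate $F_1$ from $(\uX,Z_1)$ with the kernel $P_{\hat S_2|\uX Z_1}$ and let $\chi_2$ output $F_1$. Then $(S_2,F_1)$ has the same law as $(S_2,\hat S_2)$, so the distortion is $\Delta_2$. By (i), $Z_1$ and $Z_2$ are independent given $(\uX,Z_0)$, and $(\uX,Z_2)$ determines $Z_0$. Hence
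\[
I(F_1;Z_1|\uX Z_2)=I(F_1;Z_1|\uX Z_0)=I(\hat S_2;Z_1|\uX Z_0)\le I(\hat S_2Z_2;Z_1|\uX Z_0)=I(\hat S_2;Z_1|\uX Z_2).
\]
In both cases \eqref{eq:c4} holds and, by \eqref{eq:rho}, so does \eqref{eq:c1}. Adding \eqref{eq:r1} and using \eqref{eq:chain} gives \eqref{eq:c2}.

\subsubsection{Cardinalities}
We apply the support lemma \cite[App.~C]{EGK}. For each value of $U_0$, reduce $U_1$ while preserving the conditional law of $X_1$ and the contributions of that value to $H(Y|\uU)$ and $I(X_1;Z_2|U_0U_1X_2)$. This takes $|\mathcal X_1|+1$ letters, which can be relabeled for each value of $U_0$. Treat $U_2$ likewise.

Then reduce $U_0$ while preserving $P_{X_1X_2}$, $H(Y|\uU)$, and the four right-hand sides of \eqref{eq:c1} and \eqref{eq:c2}. This takes $|\mathcal X_1||\mathcal X_2|+4$ letters. The terms that involve $F_k$ are unchanged, because $P_{X_1X_2}$ is.

With bounded alphabets, the region \eqref{eq:class} is closed by compactness. It is also preserved when rates are lowered or distortions are raised. For an achievable tuple, Fano's inequality gives $r_k\ge R_k-o(1)$, which completes the proof.\hfill$\square$

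\section{Proof of Theorem~\ref{th:tight}}\label{app:tight}

By Theorem~\ref{th:inner}, it suffices to show that every achievable tuple lies in the closure of $\mathcal R$. Fix a code of length $n$. Run it in consecutive frames with fresh messages, and place the time origin uniformly within a frame. The resulting process is stationary.

Let $\uU,Q_1,Q_2$ be constant. At position $i$ of a frame with messages $W_1,W_2$, set
\[
V_k=(i,W_k),\qquad M_0=(i,Y^i),\qquad M_k=(i,W_k,Z_k^i,\check S_k^n),
\]
where $\check S_k^n$ is the estimate of Tx~$k$ for the preceding frame. This is an auxiliary system: Tx~$k$ draws a new message and computes $\check S_k^n$ whenever $\Mt_k$ shows position $n$. With $L=n$ and $\psi_k(M_k)=\check S_{k,i}$, the left-hand side of \eqref{eq:dist} equals $\Delta_k$.

Messages change only at position $1$, which has probability $1/n$. At all other positions, $V_k$ and $\tilde V_k$ determine each other. Therefore
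\[
e_k'=\tfrac1nH(W_k),\qquad H(\tilde V_\K|\tilde V_\Kb O_0)=\tfrac1nH(W_\K|W_\Kb Y^n).
\]
By \eqref{eq:ent}, we get $\sigma_k=\alpha_k=0$, $\beta_\K=\frac1nI(W_\K;Y^n|W_\Kb)$, and $\gamma=\beta_{12}$. Since the messages are independent, the rates $r_k=\frac1nI(W_k;Y^n)$ satisfy \eqref{eq:inner}. Thus $(r_1,r_2,\Delta_1,\Delta_2)\in\mathcal R$, and Fano's inequality completes the proof.\hfill$\square$

\section{Calculations for the Examples}\label{app:ex}

Auxiliaries that are not mentioned are constant.

\subsubsection{Example~\ref{ex:add}, achievability}
In both parts, $U_1$ and $U_2$ are independent uniform bits.

For (a), we use Theorem~\ref{th:class} with $X_2=U_2$. Obtain $X_1$ from $U_1$, and $F_1$ from $S_2$, through binary symmetric channels of crossover probabilities $q$ and $D_2$. For $k=1$, both sides of \eqref{eq:c1} equal $\Hb(q)$. The rate constraints are $R_1\le1-\Hb(q)$, $R_2\le1$, and \eqref{eq:exa}. The last implies the other two.

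For (b), we use Theorem~\ref{th:inner} with
\[
X_k=U_k\oplus\tilde S_\kb,\qquad M_k=(S_\kb,\,X_\kb\oplus U_\kb),\qquad M_0=Y,\qquad L=1.
\]
Tx~$k$ obtains $X_\kb$ from $(X_k,Z_k)$. The second component of $M_k$ equals $\tilde S_k$, so both distortions are zero. Tx~$\kb$ observes $U_k\oplus\tilde S_1\oplus\tilde S_2$, which gives $\alpha_k=1-\Hb(p)$. Since $Y=U_1\oplus U_2\oplus\tilde S_1\oplus\tilde S_2\oplus\Xi$, we have $\gamma=1-\Hb(p*t)\le\alpha_k$. Finally, $\sigma_k=\beta_\K=0$. This proves that \eqref{eq:exb} is sufficient.

\subsubsection{Example~\ref{ex:add}, converse}
Fix a code and let $X_\oplus:=X_1\oplus X_2$. The estimate $\hat S_2^n$ is a function of $(W_2,X_\oplus^n,S_1^n)$. Fano's inequality and the concavity of $\Hb$ give
\[
H(X_\oplus^n|W)\ge I(S_2^n;X_\oplus^n|WS_1^n)\ge n\Hb(p)-n\Hb(\Delta_2).
\]
The noise $\Xi^n$ is independent of $(W,X_\oplus^n)$. Mrs.\ Gerber's lemma \cite{WZ}, \cite[Sec.~2.1]{EGK} then states that
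\[
\tfrac1nH(Y^n|W)\ge\Hb\big(t*\Hb^{-1}\big(\tfrac1nH(X_\oplus^n|W)\big)\big).
\]
Also, $n(R_1+R_2)\le n-H(Y^n|W)+o(n)$. By continuity, every tuple of $\CD$ with $D_2<p$ satisfies
\[
R_1+R_2\le1-\Hb\big(t*\Hb^{-1}(\Hb(p)-\Hb(D_2))\big).
\]
Together with the symmetric bound for $D_1$, this gives \eqref{eq:exa} and \eqref{eq:exb}.

\subsubsection{Example~\ref{ex:add}, the region $\RL$}
Under \eqref{eq:liupmf}, the variable $\Lambda:=(\uA,\uX,Y)$ is independent of the states. Hence \eqref{eq:liug} yields
\begin{equation}\label{eq:exliu}
0\le R_1+R_2\le1-\Hb(t)-I(F_1;S_2|\Lambda)=H(S_2|\Lambda F_1)-\Hb(t).
\end{equation}
The estimate of Tx~2 has the form $\chi(\Lambda,F_1,S_1)$, and $S_1-S_2-(\Lambda,F_1)$ is a Markov chain.

If $p=1/2$, then $S_1$ is independent of $(\Lambda,F_1,S_2)$. Fano's inequality gives $H(S_2|\Lambda F_1)\le\Hb(D_2)=1-\Hb(q)$, which is the bound in (a). It is strictly below \eqref{eq:exa} because $\Hb(q*t)<\Hb(q)+\Hb(t)$.

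For general $p$, we have $\Pr[S_1=0\,|\,\Lambda,F_1,S_2]\ge p$. The guess $\chi(\Lambda,F_1,0)$ therefore errs with probability at most $D_2/p$. If $D_2<pt$, then $H(S_2|\Lambda F_1)<\Hb(t)$, which contradicts \eqref{eq:exliu}. The same argument applies to $D_1$.

\subsubsection{Example~\ref{ex:ip}}
Let $V_1,V_2$ be independent uniform bits, and take
\[
X_1=(\tilde T_1,V_1,0),\qquad X_2=(\tilde T_2,0,V_2),\qquad M_k=Z_k,\qquad M_0=Y,\qquad L=1.
\]
Then $\langle X_1,X_2\rangle$ is the state of the preceding step. Moreover, $\sigma_k=\alpha_k=0$, $\beta_k=1$, and $\beta_{12}=\gamma=2$. Thus $(1,1,0,0)\in\mathcal R$.

We prove \eqref{eq:ip} for $k=2$; the case $k=1$ is symmetric. Consider a tuple of $\RL$ and let $\Pi:=(\uA,\uX,F_1)$. The echo $T_2$ is independent of $(\Pi,T_1)$, and $T_1$ is independent of $(\uA,\uX)$. Since $\alpha_1\ge0$ in \eqref{eq:liua},
\[
I(\Pi;T_1)=I(F_1;T_1|\uA\,\uX T_2)\le I(F_1;X_1Z_1|\uA X_2Z_2)\le I(A_1;Z_2|A_0A_2X_2)\le1.
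\]
Hence
\begin{equation}\label{eq:pi}
T_1-\Pi-T_2\ \text{is a Markov chain},\qquad I(\Pi;T_j)\le1,\quad j=1,2,
\end{equation}
and the estimate of Tx~2 has the form $\chi(\Pi,T_2)$. The rest is a discrepancy argument of the kind used in \cite{CG,BW}.

Fix a value of $\Pi$ and let $p_j$ be the conditional pmf of $T_j$. Let $p_j'$ be $p_j$ with all entries above $2^{-3m/4}$ set to zero, and let $\eta_j$ be the removed mass. Fewer than $2^{3m/4}$ entries are removed, so
\[
H(p_j)\le1+\tfrac34m\eta_j+m(1-\eta_j).
\]
By \eqref{eq:pi}, the average of $H(p_j)$ over $\Pi$ is at least $m-1$. Thus $\mathbb E[\eta_j]\le8/m$.

The matrix $[(-1)^{\langle t_1,t_2\rangle}]$ has operator norm $2^{m/2}$, and $\|p_j'\|_2^2\le2^{-3m/4}$. Therefore
\[
\sum_{t_1,t_2}p_1(t_1)p_2(t_2)(-1)^{\langle t_1,t_2\rangle+\chi(\Pi,t_2)}\le\eta_1+\eta_2+2^{m/2}\|p_1'\|_2\|p_2'\|_2\le\eta_1+\eta_2+2^{-m/4}.
\]
Averaging over $\Pi$ gives $1-2D_2\le16/m+2^{-m/4}$, which implies \eqref{eq:ip}.

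Conditions \eqref{eq:pi} also hold when $\Pi$ collects the descriptions in Kaspi's interactive scheme \cite{Kaspi}, for any number of rounds at a total rate of at most one bit in each direction. Further rounds of compression would therefore not close the gap.

\end{document}
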